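# Tight limits on function-independent subdivisions for concave envelopes over subsets of the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\ell$ be an affine function. Over the hypercube, a single triangulation yields the concave envelope of $f(\ell(x))$ for every convex $f$, so sums of such functions can be relaxed term by term without loss. We determine how badly this property can fail over subsets of the hypercube. The loss is measured by the worst-case ratio between the overestimation errors of the term-by-term relaxation and of the envelope. When one vertex of the $n$-cube is removed, the ratio is $2\ln n+O(1)$. Its maximum over lattice families is $\Theta(\log n)$. Its maximum over all ways of removing at most $k$ vertices is $\Theta(\log n+k^{1/3})$ for $1\le k\le n^3$ and $\Theta(n\log\log_n k)$ for $n^3\le k\le 2^n$. The upper bounds follow from an inequality valid for every polytope and from a tight estimate of the facet coefficients that removing $k$ vertices can create.

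## 1 Introduction and Motivation

Convex functions of an affine expression, such as $1/(a_0+\sum_i a_ix_i)$ with a positive denominator, are basic components of factorable programs. Tawarmalani, Richard and Xiong [16], building on Lovász [10], showed that the concave envelope of such a function $f(\ell(x))$ over $[0,1]^n$ is obtained by interpolation over a switched copy of Kuhn's triangulation [16, Corollary 3.14]. The triangulation depends on $\ell$ but not on $f$, so one formula covers all convex $f$.

The same paper extends this result to smaller domains, but only for special $\ell$. Over a lattice family, one triangulation suffices when the coefficients of $\ell$ have a common sign [16, Corollary 3.4]. Over the hypercube with the origin removed, a different triangulation suffices when the coefficients are equal [16, Theorem 3.18]. We ask how much of this remains true, even approximately, when $\ell$ is arbitrary and more vertices are removed.

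A common triangulation makes the envelope additive in $f$. For a polytope $P$, we therefore let $\kappa(P)$ be the least $c\ge1$ such that

$$\sum_i\Big[\operatorname{conc}_P(f_i\circ\ell)-f_i\circ\ell\Big]\ \le\ c\,\Big[\operatorname{conc}_P\Big(\sum_i f_i\circ\ell\Big)-\sum_i f_i\circ\ell\Big]\quad\text{on }P \tag{1}$$

for every affine $\ell$ and every finite family of convex functions $f_i:\mathbb R\to\mathbb R$. The result of [16] gives $\kappa([0,1]^n)=1$.

Conditions under which envelopes are additive appear in [13, 12, 15]. The loss from term-by-term relaxation has been quantified for multilinear functions over boxes [11], and its worst case for bilinear functions is $\Theta(\sqrt n)$ [5]. Later work on $f(\ell(x))$ gives formulations for piecewise linear $f$ [2, 17] and envelopes over boxes for S-shaped $f$ [6]. The polytopes obtained by removing vertices have been studied with respect to optimization and extended formulations [3] and to Chvátal–Gomory rank [4]. We know of no earlier estimate of the ratio (1) on domains where additivity fails.

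In Section 2, we show that lower bounds on $\kappa(P)$ limit every method that chooses triangulations without knowing $f$. In Section 3, we prove that $\kappa(P)\le 2\ln\Lambda(P)+4$ for every polytope of positive dimension, where $\Lambda(P)$ is computed from the slacks of its facets.

In Section 4, we treat the two domains from [16] mentioned above. Removing one vertex raises $\kappa$ from $1$ to $2\ln n+O(1)$, which matches the general bound up to an additive constant. For lattice families, the worst case is $\Theta(\log n)$.

In Section 5, we prove our main result. Let $\kappa(n,k)$ be the maximum of $\kappa(\operatorname{conv}(\{0,1\}^n\setminus X))$ over proper subsets $X$ of $\{0,1\}^n$ with $|X|\le k$. For $n\ge2$ and $1\le k\le 2^n$,

$$\kappa(n,k)=\begin{cases}\Theta\big(\ln n+k^{1/3}\big)&\text{if }k\le n^3,\\[2pt] \Theta\big(n\ln\log_n k\big)&\text{if }k\ge n^3.\end{cases} \tag{2}$$

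In particular, the worst case over all 0/1-polytopes in $\mathbb R^n$ is $\Theta(n\log n)$. All implied constants in this paper are absolute. We conclude in Section 6.

## 2 Preliminaries

Let $P$ be a polytope with vertex set $V$. For $x\in P$, define

$$M(x)=\Big\{\lambda\in\mathbb R^V_+\ \Big|\ \sum_v\lambda_v=1,\ \sum_v\lambda_vv=x\Big\}.$$

The concave envelope of a convex function $g$ is determined by its values on $V$. Linear programming duality, as in [16, Theorem 2.4], gives

$$\operatorname{conc}_P(g)(x)=\max_{\lambda\in M(x)}\sum_v\lambda_vg(v)=\min\{h(x)\mid h\text{ affine},\ h\ge g\text{ on }V\}. \tag{3}$$

We write $\operatorname{err}(g,x)=\operatorname{conc}_P(g)(x)-g(x)$. This quantity does not change when an affine function is added to $g$. If $x$ lies in a face $F$, every $\lambda\in M(x)$ is supported on $F$. Hence

$$\kappa(F)\le\kappa(P)\quad\text{for every nonempty face }F\text{ of }P. \tag{4}$$

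We first restate the definition of $\kappa$ in terms of a single convex combination that serves all $f$.

**Proposition 2.1.** *Let $c\ge 1$. Then $\kappa(P)\le c$ if and only if, for every affine $\ell$ and every $x\in P$, there is $\lambda\in M(x)$ such that*

$$\sum_v\lambda_vf(\ell(v))-f(\ell(x))\ \ge\ \frac1c\operatorname{err}(f\circ\ell,x)\quad\text{for all convex }f. \tag{5}$$

*Proof.* Denote the left side of (5) by $E(f,\lambda)$. It is linear in $f$, affine in $\lambda$, and nonnegative by Jensen's inequality. Its maximum over $M(x)$ is $\operatorname{err}(f\circ\ell,x)$. Summing (5) over $f=f_i$ therefore gives (1).

Conversely, assume (1). Functions with zero error impose no condition in (5). Take finitely many other functions $f_i$, scaled to have error $1$. By the minimax theorem,

$$\max_{\lambda}\min_iE(f_i,\lambda)=\min_{\theta}\operatorname{err}\Big(\sum_i\theta_if_i\circ\ell,\,x\Big)\ge\frac1c,$$

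where $\theta$ ranges over probability vectors. Thus every finite subsystem of (5) is feasible. Since $M(x)$ is compact, so is the whole system. □

For a triangulation $\mathcal S$ of $P$ with vertices in $V$, let $g^{\mathcal S}$ be the function that interpolates $g$ affinely on each simplex.

**Corollary 2.2.** *Let $\alpha\ge1$. Suppose that for every affine $\ell$ there are $r$ triangulations of $P$ with vertices in $V$ such that, for every convex $f$ and every $x\in P$, one of them satisfies*

$$(f\circ\ell)^{\mathcal S}(x)-f(\ell(x))\ge\operatorname{err}(f\circ\ell,x)/\alpha.$$

*Then $r\alpha\ge\kappa(P)$.*

*Proof.* Each triangulation determines an element of $M(x)$. Since $E\ge0$, the average of these $r$ elements satisfies (5) with $c=r\alpha$. □

## 3 An upper bound from the slacks of facets

In this section, $P$ has dimension $d\ge1$.

**Definition 3.1.** *For a facet $F$ of $P$, let $h_F$ be an affine function that is nonnegative on $P$ and vanishes there exactly on $F$. The slack ratio $\Delta_F$ is the largest value of $h_F$ on $V$ divided by its smallest positive value on $V$. We let $\Lambda(P)$ be the largest sum of the slack ratios of $d+1$ distinct facets.*

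Fix $x\in P$. For $U\subseteq V$, let $Q(U)=\max_{\lambda\in M(x)}\sum_{v\in U}\lambda_v$. We abbreviate $Q(\{v\in V\mid h(v)\ge s\})$ to $Q(h\ge s)$.

If $h$ is affine and nonnegative on $P$, Markov's inequality gives $Q(h\ge s)\le h(x)/s$, a bound that is not integrable. The next lemma shows that each facet contributes over only a limited range of scales. The truncation is in the spirit of the Stein–Weiss method for adding weak-type estimates [14]. Logarithmic guarantees based on counting scales also arise in simultaneous optimization [7].

**Lemma 3.2.** *If $h$ is affine and nonnegative on $P$, then*

$$\int_0^\infty Q(h\ge s)\,ds\le\big(2+\ln\Lambda(P)\big)\,h(x).$$

*Proof.* Write $\Lambda=\Lambda(P)$. By Farkas' lemma and Carathéodory's theorem, $h=\sum_ih_i$ on $P$, where the $h_i$ are positive multiples of the functions $h_F$ of at most $d+1$ distinct facets. On $V$, the function $h_i$ takes values in $\{0\}\cup[c_i,\Delta_ic_i]$, where $c_i>0$ and $\sum_i\Delta_i\le\Lambda$. For $r>0$, define

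$$\sigma(r)=r+\sum_{i:\ \Lambda c_i<r}\Delta_ic_i,\qquad g_r=\sum_{i:\ \Lambda c_i\ge r}\frac{h_i}{\max\{c_i,r\}}.$$

We claim that $g_r(v)\ge1$ for every vertex $v$ with $h(v)\ge\sigma(r)$. At such a vertex, the values $h_i(v)$ with $\Lambda c_i\ge r$ sum to at least $r$. If one of them is nonzero and has $c_i\ge r$, its term in $g_r(v)$ is at least $1$. Otherwise every nonzero term has denominator $r$, and the claim again follows.

Since $g_r$ is affine and nonnegative on $P$, we obtain $Q(h\ge s)\le g_r(x)$ whenever $\sigma(r)\le s$.

The function $\sigma$ is strictly increasing and left-continuous, and $\sigma(r)=r$ near $0$. Hence $r(s)=\max\{r\mid\sigma(r)\le s\}$ is defined for all $s>0$. As $s$ grows, $r(s)$ grows at unit speed, except that for each $i$ it pauses at $\Lambda c_i$ during an interval of length $\Delta_ic_i$. Therefore

$$\int_0^\infty Q(h\ge s)\,ds\le\int_0^\infty g_r(x)\,dr+\sum_i\Delta_ic_i\,g_{\Lambda c_i}(x).$$

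The integral on the right equals

$$\sum_ih_i(x)\int_0^{\Lambda c_i}\frac{dr}{\max\{c_i,r\}}=(1+\ln\Lambda)\,h(x).$$

Because $g_r(x)\le h(x)/r$, the remaining sum is at most $h(x)\sum_i\Delta_i/\Lambda\le h(x)$. □

**Theorem 3.3.** *Every polytope $P$ of positive dimension satisfies $\kappa(P)\le2\ln\Lambda(P)+4$.*

*Proof.* Fix $\ell$, $x$ and the functions $f_i$. After translating the argument and subtracting supporting lines, we may assume that $\ell(x)=0$ and $f_i\ge f_i(0)=0$. Let $f=\sum_if_i$. By (3), there is an affine $h$ with $h\ge f\circ\ell\ge0$ on $V$ and $h(x)=\operatorname{err}(f\circ\ell,x)$.

Each $f_i$ is nondecreasing on $[0,\infty)$ and nonincreasing on $(-\infty,0]$. Writing $f_i$ as the integral of its derivative, we obtain for every $\lambda\in M(x)$

$$\sum_v\lambda_vf_i(\ell(v))\le\int_0^\infty Q(\ell\ge t)\,f_i'(t)\,dt+\int_0^\infty Q(-\ell\ge t)\,|f_i'(-t)|\,dt.$$

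We maximize over $\lambda$ separately for each $i$ and add the results:

$$\sum_i\operatorname{err}(f_i\circ\ell,x)\le\int_0^\infty Q(\ell\ge t)\,f'(t)\,dt+\int_0^\infty Q(-\ell\ge t)\,|f'(-t)|\,dt.$$

For $t>0$, a vertex with $\ell(v)\ge t$ has $h(v)\ge f(t)$. The substitution $s=f(t)$ thus bounds the first integral by $\int_0^\infty Q(h\ge s)\,ds$. The substitution $s=f(-t)$ gives the same bound for the second. Lemma 3.2 completes the proof. □

## 4 Removal of one vertex, and lattice families

To obtain lower bounds, we choose a point close to a facet. Each term $f_j$ can use all the available slack to place weight on its own preferred vertex. The envelope of the sum can use that slack only once.

**Lemma 4.1.** *Let $F$ be a facet of $P$ and $h=h_F$. Let $\ell$ be affine, and let $f_1,\dots,f_m$ be nonnegative convex functions such that*

1. *$\sum_jf_j(\ell(v))\le h(v)$ for all $v\in V$;*
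2. *all $f_j\circ\ell$ vanish in a neighborhood of some point $x^0$ of the relative interior of $F$.*

*Then, for any vertices $v_1,\dots,v_m$ outside $F$,*

$$\kappa(P)\ge\sum_{j=1}^m\frac{f_j(\ell(v_j))}{h(v_j)}.$$

*Proof.* Take $x\in P\setminus F$ close to $x^0$, and let $\theta_j=h(x)/h(v_j)$. The point $(x-\theta_jv_j)/(1-\theta_j)$ lies in the affine hull of $F$ and is close to $x^0$, so it lies in $F$. Hence some element of $M(x)$ puts weight $\theta_j$ on $v_j$. Since $f_j\ge0$ and $f_j(\ell(x))=0$, we get $\operatorname{err}(f_j\circ\ell,x)\ge\theta_jf_j(\ell(v_j))$. On the other hand, (3) and the first assumption give $\operatorname{err}(\sum_jf_j\circ\ell,x)\le h(x)$. □

Let $W_n=\operatorname{conv}(\{0,1\}^n\setminus\{0\})=\{x\in[0,1]^n\mid\sum_ix_i\ge1\}$. Write $H_j=\sum_{i=1}^j1/i$ and $t^+=\max\{t,0\}$.

**Theorem 4.2.** *For $n\ge2$, we have $2\ln n-2\le\kappa(W_n)\le2\ln n+6$.*

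*Proof.* The facet defined by $h(x)=\sum_ix_i-1$ has slack ratio $n-1$, and every other facet has slack ratio $1$. Thus $\Lambda(W_n)=2n-1$, and Theorem 3.3 gives the upper bound.

For the lower bound, let $p=\lceil n/2\rceil$, $q=\lfloor n/2\rfloor$ and $0<\varepsilon<1$. Define

$$\ell(x)=(1-\varepsilon)\Big(\sum_{i=1}^p\varepsilon^{i-1}x_i-\sum_{i=1}^q\varepsilon^{i-1}x_{p+i}\Big),\qquad\varphi_j(t)=\Big(1-\frac{1-t}{\varepsilon^{j-1}}\Big)^+.$$

We apply Lemma 4.1 to the functions $\varphi_j(t)$ for $2\le j\le p$ and $\varphi_j(-t)$ for $2\le j\le q$.

A vertex $v$ with $r$ ones has $|\ell(v)|\le1-\varepsilon^r$. At $v$, only one of the two groups of functions can be nonzero, only indices $2\le j\le r$ contribute, and each contributes at most $1$. The total is at most $r-1=h(v)$. All the functions vanish where $|\ell|<1-\varepsilon$, and this strict inequality holds at the centroid of the facet. Both assumptions of the lemma are therefore satisfied.

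At $e_1+\dots+e_j$, we have $\varphi_j(\ell)=1-\varepsilon$ and $h=j-1$. The same holds for $\varphi_j(-\ell)$ at $e_{p+1}+\dots+e_{p+j}$. Letting $\varepsilon\to0$ gives

$$\kappa(W_n)\ge H_{p-1}+H_{q-1}\ge\ln(pq)\ge\ln(3n^2/16)\ge2\ln n-2.\qquad\square$$

**Remark 4.3.** Theorem 4.2 shows that the factor $2$ in Theorem 3.3 is best possible. The same proof with $p=n$ and $q=0$ gives the lower bound $H_{n-1}$ using only positive coefficients. Hence the common triangulation of [16, Theorem 3.18] has no analogue for arbitrary positive coefficients, even within a constant factor.

We next consider lattice families, that is, nonempty subsets of $\{0,1\}^n$ closed under componentwise minimum and maximum. Their convex hulls are described by bounds on the variables, fixings of variables, and inequalities $x_i\ge x_j$; see [16, Section 3]. All slack ratios thus equal $1$, yet the loss is still unbounded.

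**Theorem 4.4.** *The convex hull $P$ of any lattice family in $\{0,1\}^n$ satisfies $\kappa(P)\le2\ln(n+1)+4$. For each $n\ge8$, some such $P$ satisfies $\kappa(P)\ge(\log_2n-3)/2$.*

*Proof.* The upper bound follows from Theorem 3.3. For the lower bound, let $m=\lfloor\log_2n\rfloor-1$ and $N=2^m$.

For $1\le a\le b\le N$, define $v(a,b)=(y,z)\in\{0,1\}^{2(N-1)}$ by setting $y_r=1$ exactly when $r<a$ and $z_r=1$ exactly when $r<b$. Padded with zeros, these points form a lattice family in $\{0,1\}^n$. Any function of $a$ alone or of $b$ alone is affine in $(y,z)$. For $a<b$, we have

$$\sum_{r=a}^{b-1}v(r,r+1)=v(a,b)+\sum_{r=a+1}^{b-1}v(r,r). \tag{6}$$

Let $\nu(t)$ be the largest $j\le m$ such that $2^j$ divides $t$. For $0<\varepsilon<1/2$ and $2\le j\le m$, define

$$\ell(v(a,b))=-\varepsilon^{\nu(a-1)}-\varepsilon^{\nu(b)},\qquad f_j(t)=2^{j-1}\big(1+t/\varepsilon^{j-1}\big)^+.$$

Let $x$ be the average of the points $v(r,r+1)$ for $1\le r<N$. Since $\ell$ is negative on $P$ and equals $-2$ at $v(r,r+1)$ for even $r$, we have $\ell(x)\le-(N-2)/(N-1)\le-2/3$. Hence $f_j(\ell(x))=0$ for all $j$.

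Consider a vertex $v(a,b)$ and let $J=\min\{\nu(a-1),\nu(b)\}$. There $f_j\circ\ell$ is zero for $j>J$ and at most $2^{j-1}$ otherwise. Since $b-a+1$ is a positive multiple of $2^J$, the sum of these functions is at most $2^J-1\le b-a$. The affine function $b-a$ equals $1$ at $x$, so $\operatorname{err}(\sum_jf_j\circ\ell,x)\le1$.

Now fix $j$, split $\{1,\dots,N\}$ into consecutive blocks $\{a,\dots,b\}$ of size $2^j$, and apply (6) to each block. This yields an element of $M(x)$ that puts total weight at least $2^{-j}$ on the vertices $v(a,b)$ of the blocks. At these vertices $\ell\ge-2\varepsilon^j$, so $f_j\circ\ell\ge2^{j-1}(1-2\varepsilon)$. Therefore $\operatorname{err}(f_j\circ\ell,x)\ge(1-2\varepsilon)/2$.

Summing over $j$ and letting $\varepsilon\to0$ gives $\kappa(P)\ge(m-1)/2\ge(\log_2n-3)/2$. □

## 5 Removal of many vertices

We now prove (2). We first bound the facet coefficients that can arise when $k$ vertices are removed, and then construct matching examples.

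For $w\in\mathbb R^n$ and $T\subseteq\{1,\dots,n\}$, write $w(T)=\sum_{i\in T}w_i$. Call $T$ *tight* if $w(T)=1$ and *deficient* if $w(T)<1$.

The exponent $1/3$ has a simple origin. Equations with two unknowns produce only half-integers, so large denominators require tight sets with at least three elements. Such sets force many triples to be deficient.

**Theorem 5.1.** *Suppose that $w\in[0,1]^n$ is the unique solution of the equations given by its tight sets, and that at most $k$ sets are deficient. Let $D$ be the least common denominator of the entries of $w$. Then:*

1. *$D\le n^n$;*
2. *$\ln D=O(k^{1/3})$;*
3. *if $n\ge2$ and $k\ge n^3$, then $\ln D=O(n\ln\log_nk)$.*

*Proof.* Let $y_1<\dots<y_m$ be the distinct entries of $w$ in $(0,1)$. If there are none, then $D=1$. Say that element $i$ has *rank* $j$ if $w_i=y_j$. At most $k$ elements have a rank, since each forms a deficient singleton.

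A tight set containing a ranked element contains at least two of them, and no element of weight $1$. It gives an equation $\sum_ja_jy_j=1$, where $a_j$ counts its elements of rank $j$. These equations determine $y$: a second solution would give a second $w$, with the entries $0$ and $1$ unchanged. Select $m$ linearly independent equations and write them as $Ay=\mathbf 1$. Then $D$ divides $\det A$. The rows of $A$ are nonnegative and have sum at most $n$, which proves part 1.

We need two counting facts. Fix one element of each rank, and identify each row of $A$ with the ranked elements of its tight set.

(a) *If a row has at least $q\ge2$ elements of rank at least $j$, then $\binom jq\le k$.*

Indeed, any $q$ distinct ranks in $\{1,\dots,j\}$ have total weight less than $qy_j\le1$.

(b) *If a row has at least three elements of rank at least $j\ge2$, then its largest rank $c$ satisfies $c\le2+12k/j^2$.*

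Indeed, ranks $j_1<j_2<j_3$ with $j_2\le j$ and $j_3\le c$ have total weight less than $2y_j+y_c\le1$. The number of such triples is $\binom j3+\binom j2(c-j)\ge j^2(c-2)/12$.

*Proof of part 2.* Write $A=A'+A''$, where each row of $A'$ counts two elements of largest rank and $A''$ counts the others. Let $s_j$ be the sum of column $j$ of $A''$. Let $r$ be the largest $j$ with $s_j>0$, or $0$ if there is none. By (a), $\binom r3\le k$, so $r=O(k^{1/3})$. We first show that

$$D\le2^{r+1}\prod_{j=1}^r(1+s_j). \tag{7}$$

Discard the columns of $A''$ beyond the $r$th, introduce variables $z_1,\dots,z_r$, and consider the system

$$A'y+A''z=\mathbf 1,\qquad y_j-z_j=0\quad(j\le r).$$

Its matrix $[\,G\mid Z\,]$, split according to $y$ and $z$, is square and nonsingular. The rows of $G$ are nonnegative integer vectors with sum at most $2$. Column $j$ of $Z$ is an integer vector with $\ell_1$-norm $1+s_j$. Let $B$ be an $m\times m$ submatrix of $G$ with the largest absolute determinant. It is nonsingular because $G$ has full column rank.

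We recall why $2B^{-1}$ is integral. Suppose $B\xi$ is integral, and view rows $e_i+e_j$ with $i\ne j$ as edges of a graph on the columns. Within a component, the entries of $\xi$ agree up to sign modulo $1$. Each component contains an odd cycle or supports a row $e_i$ or $2e_i$, since otherwise its bipartition would give a kernel vector of $B$. In either case one entry of $2\xi$ in the component is an integer, and hence all are.

After reordering rows, the system reads

$$By+Z_1z=b_1,\qquad Cy+Z_2z=b_2,$$

with integral data. Let $S=Z_2-CB^{-1}Z_1$. Both $2S$ and $2Sz=2b_2-2CB^{-1}b_1$ are integral. Therefore $\det(2S)z$ and $2\det(2S)y$ are integral, and $D\le2^{r+1}|\det S|$. Here an empty determinant equals $1$.

Laplace expansion along the columns of $Z$, together with the choice of $B$, gives

$$|\det B|\,|\det S|=|\det[\,G\mid Z\,]|\le|\det B|\sum_I|\det Z_I|\le|\det B|\prod_{j=1}^r(1+s_j),$$

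where $Z_I$ ranges over the $r\times r$ submatrices of $Z$. This proves (7).

It remains to show that $\sum_j\ln(1+s_j)=O(k^{1/3})$, where $s_j=0$ for $j>r$. Let $j_0$ be the least positive integer with $\binom{j_0}4>k$. Since $j_0=O(k^{1/4})$ and $s_j\le k^2$, the indices $j<j_0$ contribute $O(k^{1/4}\ln(2k))=O(k^{1/3})$.

Now let $J\ge j_0$. By (a), each row has at most three elements of rank at least $J$, so it contributes at most $1$ to $\sum_{j\ge J}s_j$. By (b), the rows that contribute are supported on columns of index at most $2+12k/J^2$. These rows are linearly independent, so

$$\sum_{j\ge J}s_j\le2+12k/J^2.$$

Concavity of the logarithm and the inequality $\ln(2+u)\le1+6u^{1/6}$ yield

$$\sum_{J\le j<2J}\ln(1+s_j)\le J\ln\Big(2+\frac{12k}{J^3}\Big)\le J+6(12k)^{1/6}J^{1/2}.$$

Summing over the values $J=j_0,2j_0,4j_0,\dots$ not exceeding $r$ gives $O(r+k^{1/6}r^{1/2})=O(k^{1/3})$.

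*Proof of part 3.* Let $\rho=\log_nk\ge3$ and $q=\lfloor4\rho\rfloor+1$. If $q>n^{1/4}$, part 1 gives $D\le q^{4n}$.

Otherwise, let $J=\lceil\sqrt n\rceil$. Then $\binom Jq\ge(J/q)^q\ge n^{q/4}>k$. By (a), the entries of each row of $A$ in columns $j\ge J$ sum to less than $q$. Each column of $A$ has sum at most $n^2$. Expanding along the columns $j<J$ gives $D\le|\det A|\le n^{2J}q^n$. In both cases $\ln D=O(n\ln\rho)$. □

For the lower bound, we need a long geometrically increasing sequence of signed subset sums. The next lemma uses the Fourier-analytic idea of Håstad [9]; see also [1]. The existence of such sequences of length $\Omega(p\log p)$ in dimension $p$ is attributed to Goldmann in [8]. We need control of the supports as well, and include a proof.

**Lemma 5.2.** *Let $s=2^b$ with $b\ge0$ an integer, let $p$ be a positive multiple of $s$, and let $m=p(1+b/2)$. There are vectors $u_1,\dots,u_m\in\{0,\pm1\}^p$, each with at most $s$ nonzero entries, and a vector $w\in\mathbb R^p$ such that*

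$$w^Tu_1=1,\qquad w^T(u_{j+1}-2u_j)\ge0\quad(1\le j<m). \tag{8}$$

*Moreover, $w$ can be chosen so that the vectors $u_{j+1}-2u_j$ for which equality holds span $w^\perp$.*

*Proof.* Split the coordinates into $p/s$ blocks and index each block by $z\in\{-1,1\}^b$. For a block $\beta$ and sets $A\subseteq I\subseteq\{1,\dots,b\}$, let $u(\beta,I,A)$ vanish outside $\beta$ and have entries

$$\prod_{r\in A}\frac{z_r-1}2\prod_{r\in I\setminus A}z_r\in\{0,\pm1\}$$

on $\beta$. The vectors $u(\beta,I,\emptyset)$ form an orthogonal basis of $\mathbb R^p$. Number the pairs $(\beta,I)$ from $1$ to $p$ so that, within each block, subsets precede their supersets. For a large $L$, define $w$ by $w^Tu(\beta,I,\emptyset)=L^i$, where $i$ is the number of $(\beta,I)$.

Expanding the product gives $w^Tu(\beta,I,A)=(2^{-|A|}+o(1))L^i$ as $L\to\infty$. For large $L$, all these values are positive, and each value belonging to pair $i+1$ is more than twice each value belonging to pair $i$. For $r\in I\setminus A$, the identity

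$$u(\beta,I,A)=2u(\beta,I,A\cup\{r\})+u(\beta,I\setminus\{r\},A)$$

shows that $w^Tu(\beta,I,A)\ge2w^Tu(\beta,I,A\cup\{r\})$.

Go through the pairs in order. For each, list the $|I|+1$ vectors obtained by shrinking $A$ from $I$ to $\emptyset$ one element at a time. This gives $m$ vectors that span $\mathbb R^p$, and a positive multiple of $w$ satisfies (8).

The polyhedron defined by (8) is thus nonempty and contains no line. Any of its vertices has the last property in the statement. □

**Theorem 5.3.** *Let $s=2^b$ with $b\ge0$ an integer, and let $p$ be a positive multiple of $s$. If $n\ge11p$ and $k\ge(11p)^{3s}$, then $\kappa(n,k)\ge p(2+b)/8$.*

*Proof.* Take $m$, $u_j$ and $w$ from Lemma 5.2, and note that $m\le p^2$. We build a 0/1-polytope with sparse vertices and $\kappa\ge m/4$, and then expose it as a face by removing vertices of the hypercube.

*Step 1: the polytope.* Use $6p$ coordinates $(i,\sigma,c)$ with $1\le i\le p$, $\sigma\in\{+,-\}$ and $c\in\{1,2,3\}$, together with $2p$ label coordinates $\alpha_0,\dots,\alpha_{p-1},\beta_1,\dots,\beta_p$. Let $\pi:\mathbb R^{8p}\to\mathbb R^p$ be the linear map that sends $e_{(i,\sigma,c)}$ to $\sigma e_i$ and the unit vectors of the labels to $0$. Set $h(x)=w^T\pi(x)$.

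For each integer vector $u$ with entries in $[-3,3]$, fix a 0/1 vector $\hat u$ that uses no label, has $\|u\|_1$ ones, and satisfies $\pi(\hat u)=u$. Let $\mathcal B$ consist of:

- the origin and the unit vectors of the labels;
- the vectors $e_{(i,+,c)}+e_{(i,-,c')}$ for all $i,c,c'$;
- the vectors $\hat u$ for those $u=u_{j+1}-2u_j$ with $w^Tu=0$.

The first two groups span $\ker\pi$, and the images of the third span $w^\perp$. Since $0\in\mathcal B$, the affine hull of $\mathcal B$ is the hyperplane $h=0$.

For $1\le j\le m$, write $j=pa+a'$ with $0\le a<p$ and $1\le a'\le p$, and set

$$v_j=\hat u_j+e_{\alpha_a}+e_{\beta_{a'}}.$$

The numbers $h_j=h(v_j)$ satisfy $h_1=1$ and $h_{j+1}\ge2h_j$. Let $V_0=\mathcal B\cup\{v_1,\dots,v_m\}$ and $P_0=\operatorname{conv}(V_0)$. Then $\operatorname{conv}(\mathcal B)$ is a facet of $P_0$, and every point of $V_0$ has at most $3s$ ones.

*Step 2: the functions.* Define

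$$\ell(x)=-2p^2+\sum_{a=0}^{p-1}(p^2+pa)x_{\alpha_a}+\sum_{a'=1}^p(p^2+a')x_{\beta_{a'}},\qquad f_j(t)=\frac{h_j}4(t-j+1)^+.$$

We have $\ell(v_j)=j$, $\ell\le0$ on $\mathcal B$, and $\ell(0)<0$. Thus all $f_j\circ\ell$ vanish on $\mathcal B$ and near every relative interior point of the facet. At $v_i$,

$$\sum_jf_j(i)=\frac14\sum_{j\le i}h_j(i-j+1)\le\frac{h_i}4\sum_{r\ge0}(r+1)2^{-r}=h_i.$$

Since $f_j(\ell(v_j))=h_j/4$, Lemma 4.1 gives $\kappa(P_0)\ge m/4$.

*Step 3: equalizing the number of ones.* Write $|x|$ for the sum of the coordinates of $x$. Let $P_1$ be the convex hull of

$$V_1=\{(v,z)\mid v\in V_0,\ z\in\{0,1\}^{3s},\ |v|+|z|=3s\}.$$

For $x\in P_0$, set $x'=\big(x,(1-|x|/(3s))\mathbf 1\big)$. Every element of $M(x')$ projects to an element of $M(x)$. Conversely, every element of $M(x)$ lifts to $M(x')$ by dividing the weight of $v$ equally among its completions $z$. By (3), a convex function of $x$ alone has the same error over $P_1$ at $x'$ as over $P_0$ at $x$. Hence $\kappa(P_1)\ge\kappa(P_0)$.

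*Step 4: removing vertices.* Let $N=8p+3s\le11p$, and regard $[0,1]^N$ as a face of $[0,1]^n$. Let $X$ consist of the vertices of this face that have at most $3s$ ones and are not in $V_1$. There are at most $N^{3s}+1$ vertices with at most $3s$ ones, and $V_1$ is nonempty, so $|X|\le N^{3s}\le k$.

Among the remaining vertices of this face, those with the fewest ones are exactly the points of $V_1$. Thus $P_1$ is a face of $\operatorname{conv}(\{0,1\}^n\setminus X)$. By (4), $\kappa(n,k)\ge m/4=p(2+b)/8$. □

**Theorem 5.4.** *Let $n\ge2$ and $1\le k\le2^n$. Then $\kappa(n,k)=\Theta(\ln n+k^{1/3})$ if $k\le n^3$, and $\kappa(n,k)=\Theta(n\ln\log_nk)$ if $k\ge n^3$.*

*Proof.* We begin with the upper bounds. Let $P=\operatorname{conv}(\{0,1\}^n\setminus X)$ with $|X|\le k$, and assume first that $P$ is full-dimensional.

A facet inequality of $P$ that is valid for the hypercube is a bound on a variable and has slack ratio $1$. Consider any other facet inequality. After switching variables, its coefficients are nonnegative and the origin violates it. It can then be written as $w^Tx\ge1$ with $w\ge0$.

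The facet contains $n$ linearly independent 0/1 points. Hence the tight sets determine $w$, and every element lies in a tight set, which gives $w\in[0,1]^n$. Every deficient set corresponds to a removed vertex, so Theorem 5.1 applies. Positive slacks at vertices lie in $[1/D,n]$, so the slack ratio is at most $nD$. Theorem 3.3 now gives

$$\kappa(P)\le4+2\ln\big(n(n+1)\big)+2\ln D_{\max}, \tag{9}$$

where $D_{\max}$ is the largest such denominator, or $1$ if there is none. Parts 2 and 3 of Theorem 5.1 yield the claimed bounds.

If $P$ is not full-dimensional, then $k\ge2^{n-1}$, because a hyperplane contains at most half of the vertices of the hypercube. Either $P$ is a point, or a coordinate projection maps it isomorphically onto a full-dimensional 0/1-polytope in fewer variables. By (9) and part 1 of Theorem 5.1, $\kappa(P)=O(n\ln n)$. For $k\ge2^{n-1}$, this is within the claimed bounds.

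We turn to the lower bounds. Since $\kappa\ge1$, we may assume $n\ge13$.

Suppose $k\le n^3$. Theorem 4.2 gives $\kappa(n,k)=\Omega(\ln n)$. If $k\ge11^3$, Theorem 5.3 with $s=1$ and $p=\lfloor k^{1/3}/11\rfloor$ gives $\kappa(n,k)=\Omega(k^{1/3})$. For smaller $k$, this bound is trivial.

Suppose $k\ge n^3$, and let $\rho=\log_nk$, so that $3\le\rho\le n/\log_2n$. Let $s=2^b$ be the largest power of two not exceeding $\rho/3$. Since $n\ge13$, we have $s\le n/11$. Let $p$ be the largest multiple of $s$ not exceeding $n/11$. Then $p\ge n/22$ and $(11p)^{3s}\le n^\rho=k$. Theorem 5.3 gives $\kappa(n,k)\ge p(2+b)/8=\Omega(n\ln\rho)$. □

Taking $k=2^n$ gives the following.

**Corollary 5.5.** *For $n\ge2$, the maximum of $\kappa(P)$ over all 0/1-polytopes $P\subseteq\mathbb R^n$ is $\Theta(n\ln n)$.*

**Remark 5.6.** Part 2 of Theorem 5.1 is itself tight. For large $k$, take $n=\lceil k^{1/3}\rceil$. Then $k<2^{n-1}$, so (9) applies, and the lower bound in Theorem 5.4 forces $\ln D_{\max}=\Omega(k^{1/3})$ for some $X$. The number $D_{\max}$ is essentially the parameter called the gap in [4].

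## 6 Conclusion

We measured how far envelopes of convex functions of an affine expression are from being described by one subdivision. The exactness found over the hypercube in [16] gives way to a factor $2\ln n+O(1)$ after a single vertex is removed, and to a worst-case factor $\Theta(\log n)$ over lattice families. For every bound on the number of removed vertices, we determined the worst-case factor up to absolute constants. By Corollary 2.2, the lower bounds apply to any collection of triangulations on the vertices that is chosen without knowledge of the outer function. By Proposition 2.1, the upper bounds are attained at each point by one convex combination of vertices that serves all outer functions.

The leading constants in Theorems 4.4 and 5.4 remain open. We also do not know whether the convex combinations of Proposition 2.1 can be realized, up to a constant factor, by a single probability distribution on triangulations that is independent of the point.
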